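# WHEN IS A GFLOWNET COMPRESSIBLE? A SHARP THRESHOLD FOR LOG-LINEAR POLICIES ON INDEPENDENT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for Generative Flow Networks (GFlowNets) replace the number of states by the dimension $d$ of a shared linear representation. We ask which tasks have a small $d$. The DAG, the backward policy and the features may be arbitrary, but they are fixed across the rewards of the task, and the forward policy is log-linear.

For weighted independent sets in $n$-vertex graphs of bounded degree, the worst-case answer changes exactly at the tree uniqueness threshold. Below it, dimension $(n/\varepsilon)^{O(1)}$ gives trajectory KL error $\varepsilon$. Above it, there are graphs on which some reward forces forward trajectory KL $n^{\Omega(1)}$, unless the dimension, horizon, branching factor or logit range is $\exp(n^{\Omega(1)})$. For polynomial horizon and range, the reverse KL then has an inverse-polynomial floor, so log-linear policies incur linear regret. The lower bound uses no complexity assumption. It follows from a general theorem for targets that split into many nearly orthogonal clusters.

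Exact representation obeys a different law. On every bounded-degree graph, the least product of dimension, horizon and branching factor is exponential in the treewidth, up to factors polynomial in $n$.

## 1 INTRODUCTION

A GFlowNet samples an object $x$ with probability proportional to a reward $R(x)$ by building it along a directed acyclic graph (DAG) (Bengio et al., 2021). The DAG is too large to enumerate, so any guarantee must rest on structure shared between states.

Anonymous (2026) makes this precise. If the relevant values are linear in $d$ known features, an optimistic algorithm has cumulative trajectory KL $O(dH^2\log K)$ over $K$ trajectories of length $H$, with value ranges treated as constants. Related guarantees hold for log-linear optimal policies under reset access (Foster et al., 2025) and for Gibbs sampling with bandit feedback (Pedramfar & Ravanbakhsh, 2026). These results start from a model class that contains the target. They leave a prior question open: *which tasks have a compact representation, and what property of the task decides this?*

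Lower bounds are difficult because the DAG and the backward policy are design choices. A designer may reorder variables, add latent variables, or use a long noising process. Each choice gives the features a different set of functions to represent, and a lower bound on the task has to cover all of them.

Known obstructions to sampling do not give such a bound. Some concern a particular process, such as local Markov chains (Mossel et al., 2009), or Gaussian diffusions and coordinatewise autoregression (Ghio et al., 2023; Montanari & Vu, 2025). Others show that shattering defeats samplers that depend on the instance in a stable or low-degree way (El Alaoui et al., 2023; Zhou et al., 2026). Dimension bounds for linear predictors (Kamath et al., 2020) concern a fixed prediction problem. For independent sets, efficient sampling ends at the uniqueness threshold $\lambda_c$ if $\mathrm{NP}\ne\mathrm{RP}$ (Weitz, 2006; Sly, 2010; Sly & Sun, 2014; Galanis et al., 2016). That hardness does not restrict features and weights that are expensive to compute.

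We prove three results for log-linear forward policies with a reward-independent backward policy.

- **Shattering forces large dimension** (Theorem 3.2). If the target splits into many nearly orthogonal clusters, no DAG, backward policy and feature map of moderate size can represent its linear tilts in forward trajectory KL. The weights may depend on the reward in any way.
- **Approximate dimension has a sharp threshold** (Theorems 3.3 and 4.1). For bounded-degree independent sets, polynomial dimension suffices below $\lambda_c$. Above $\lambda_c$, some graphs force the dimension, horizon, branching factor or logit range to be $\exp(n^{\Omega(1)})$, even for arbitrarily small perturbations of one reward.
- **Exact dimension is governed by treewidth** (Theorem 4.2). In particular, for independent sets of bounded-degree expanders, the assumption of Anonymous (2026) needs exponential dimension on every DAG with polynomial horizon and branching.

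The rewards in the independent-set task are determined by $n+1$ noiseless evaluations. Representation dimension can therefore be exponentially larger than the number of observations needed to identify the target.

## 2 PRELIMINARIES

We write $D_{\mathrm{KL}}$ for KL divergence, $\mathcal H$ for entropy and $I$ for mutual information. Logarithms are natural.

### 2.1 Tasks, designs, and log-linear policies

A *task* is a family of positive rewards $\{R_\theta\}$ on a finite set $\mathcal X$. A *design* consists of three objects, none of which depends on $\theta$:

1. a graded DAG with root $s_0$, terminal layer $\mathcal X$ and horizon $H$, in which every state lies on a complete trajectory and has at most $A$ children, where $A\ge2$;
2. a backward policy $\overleftarrow\pi$ that is positive on every edge;
3. edge features $\phi(s,s')\in\mathbb R^d$, where $d\ge1$.

We do not limit the number of states or the cost of computing these objects. For a trajectory $\tau$ ending at $x$, the target is
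$$P^\star_\theta(\tau)=\frac{R_\theta(x)}{Z_\theta}\prod_{h=0}^{H-1}\overleftarrow\pi(s_h\mid s_{h+1}),\qquad Z_\theta=\sum_xR_\theta(x).$$
The flow $F_\theta(s)=Z_\theta P^\star_\theta(s\in\tau)$ and the target forward policy satisfy
$$F_\theta(s)=\sum_{s'}\overleftarrow\pi(s\mid s')F_\theta(s'),\qquad \pi^\star_\theta(s'\mid s)=\frac{\overleftarrow\pi(s\mid s')F_\theta(s')}{F_\theta(s)}.\tag{1}$$

A *log-linear policy* is $\pi_w(s'\mid s)\propto\exp(\phi(s,s')^\top w)$, and $P_w$ is its trajectory law. For a *logit range* $G\ge1$, let $\mathcal W_G$ be the set of $w$ with $|\phi(s,s')^\top w|\le G$ on every edge. This class includes models whose logits are degree-$p$ polynomials in $k$ parameters, with $d\le(k+1)^p$.

We call $D_{\mathrm{KL}}(P^\star_\theta\|P_w)$ the forward KL and $D_{\mathrm{KL}}(P_w\|P^\star_\theta)$ the reverse KL. Regret is the sum of the reverse KL over episodes. A design is *exact* if every $P^\star_\theta$ equals some $P_w$.

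**Remark 2.1** (Linear Bellman representations). Suppose that Assumption 4.1 of Anonymous (2026) holds with the same $d$-dimensional stagewise features for every reward in a task. Their algorithm samples every edge infinitely often, almost surely. Its bonuses therefore vanish, and its values converge to $\log F_\theta$. Finite-dimensional spans are closed, so $\log F_\theta$ is linear in the features at each stage. By (1), the task has an exact design of dimension $dH+1$, the extra feature being $\log\overleftarrow\pi$.

### 2.2 The independent-set task

Let $\Gamma$ be a graph with $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. For $\lambda,\delta>0$, the task $\mathrm{IS}(\Gamma,\lambda,\delta)$ has the independent sets of $\Gamma$ as objects, with rewards
$$R_\theta(x)=\prod_{v\in x}\lambda e^{\theta_v},\qquad \|\theta\|_\infty<\delta .$$
This is the hard-core model with fugacities $\lambda_v=\lambda e^{\theta_v}$. Its uniqueness threshold is $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

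## 3 LOWER BOUNDS FOR EVERY DESIGN

Let $\mu$ be a distribution with full support on $\mathcal X$, and let $u$ map $\mathcal X$ into the unit ball of $\mathbb R^m$. For an integer $\kappa$, put $r=\kappa^3$ and $\eta=r^{-6}$. Consider the task of linear tilts
$$R_g(x)=\mu(x)e_x(g),\qquad e_x(g)=\exp\Big(r\langle g,u(x)\rangle-\tfrac{r^2}{2}\|u(x)\|_2^2\Big),\qquad\|g\|_\infty\le2r.\tag{2}$$

**Definition 3.1** (Shattering). The pair $(\mu,u)$ is *$(\kappa,q)$-shattered* if there are disjoint nonempty clusters $C_1,\dots,C_N\subseteq\mathcal X$ such that:

1. $\mu(\bigcup_iC_i)\ge1/3$, and $\mu(C_i)\le e^{-2r^2}$ for every $i$;
2. $\langle u(x),u(y)\rangle\ge q$ when $x,y$ lie in the same cluster;
3. $|\langle u(x),u(y)\rangle|\le\eta$ when $x,y$ lie in different clusters.

The third condition is stronger than the separation usually required in spin-glass theory.

**Theorem 3.2** (Shattering lower bound). *For every $q\in(0,1]$ there is $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. Let $(\mu,u)$ be $(\kappa,q)$-shattered. For every design for the task (2) and every $G$ with $\max\{m,d,H,A,G\}\le e^\kappa$, there is $g$ with $\|g\|_\infty\le2r$ such that all $w\in\mathcal W_G$ satisfy*
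$$D_{\mathrm{KL}}(P^\star_g\|P_w)\ge\frac{q^2r^2}{200},\qquad D_{\mathrm{KL}}(P_w\|P^\star_g)\ge\frac{q^2r^2}{800\,H(G+\log A)}.$$

Appendix A contains the proof. Shattering can be built into independent sets at every fugacity above $\lambda_c$.

**Theorem 3.3** (Above the threshold). *Fix $\Delta\ge3$, $\lambda>\lambda_c$ and $\delta>0$. There is $c>0$ such that, for all large $n$, some $n$-vertex graph $\Gamma$ of maximum degree at most $\Delta$ has the following property. For every design for $\mathrm{IS}(\Gamma,\lambda,\delta)$ and every $G$ with $\max\{d,H,A,G\}\le\exp(n^c)$, there is $\theta$ with $\|\theta\|_\infty<\delta$ such that all $w\in\mathcal W_G$ satisfy*
$$D_{\mathrm{KL}}(P^\star_\theta\|P_w)\ge n^c,\qquad D_{\mathrm{KL}}(P_w\|P^\star_\theta)\ge\frac{n^c}{H(G+\log A)}.$$

Appendix B contains the proof. A learner that plays policies from $\mathcal W_G$ thus has regret at least $Kn^c/(H(G+\log A))$ for every $K$, even if it is told the reward.

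### 3.1 Proof sketch

Draw $x\sim\mu$, draw $g\sim N(ru(x),I_m)$, and draw a backward trajectory from $x$. Given $g$, the trajectory has law $P^\star_g$. The vector $g$ carries $\Omega(q^2r^2)$ nats of information about the cluster of $x$, and an accurate policy has to use nearly all of it.

Read the trajectory forwards, and stop when the true cluster first has posterior probability at least $e^{-\kappa^5}$ given the prefix. After this time, only $\kappa^5\ll r^2$ nats of uncertainty about the cluster remain. We show that before this time, a log-linear policy gains only $O(1)$ nats from knowing $g$.

To do so, split the conditional density of $g$ by Hermite degree. Before the stopping time, the low-degree part is close to $1$. The high-degree parts of different clusters are almost orthogonal, so a space of moderate dimension misses nearly all of them. Convex duality then lets us replace the true density by its low-degree part in the log-loss. The remaining gains telescope over the prefixes, so they do not accumulate with the horizon.

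The Hermite calculation comes from the low-degree method (Kunisky et al., 2019). Treating a truncated density as a substitute distribution is the idea behind pseudo-calibration (Barak et al., 2019). The stopping argument is what makes these tools apply to all backward policies at once.

## 4 UPPER BOUND AND EXACT REPRESENTATION

### 4.1 Polynomial dimension below the threshold

**Theorem 4.1** (Below the threshold). *Fix $\Delta\ge3$ and $\lambda,\delta>0$ with $\lambda e^\delta<\lambda_c$. There is $C$ such that, for every $\Gamma$ of maximum degree at most $\Delta$ and every $\varepsilon\in(0,1/2)$, the task $\mathrm{IS}(\Gamma,\lambda,\delta)$ has a design with $H=n$, $A=2$ and $d\le(n/\varepsilon)^C$ with the following property. For every reward in the task, some $w\in\mathcal W_C$ satisfies*
$$\max_\tau\big|\log P_w(\tau)-\log P^\star_\theta(\tau)\big|\le\varepsilon.$$
*In particular, both trajectory KL divergences are at most $\varepsilon$.*

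Appendix C contains the proof. It turns the interpolation method (Barvinok, 2016; Patel & Regts, 2017) into a feature map, using the zero-free region of Peters & Regts (2019).

Theorems 3.3 and 4.1 locate the transition for either divergence. Keep $H$, $A$ and $G$ bounded by fixed polynomials in $n$. Below $\lambda_c$, polynomial dimension reaches every inverse-polynomial accuracy. Above $\lambda_c$, some inverse-polynomial accuracy requires dimension $\exp(n^{\Omega(1)})$ in the worst case.

### 4.2 Exact representation and treewidth

**Theorem 4.2** (Exact dimension). *Let $\Gamma$ have maximum degree at most $\Delta$ and treewidth $\mathrm{tw}$. Let $\lambda,\delta>0$ and $p=\lambda(1+\lambda)^{-\Delta-1}$. Every exact design for $\mathrm{IS}(\Gamma,\lambda,\delta)$ satisfies*
$$dHA\ \ge\ \frac1{12n}\exp\Big(\frac{p\,(\mathrm{tw}-4)}{5\Delta}\Big).$$
*Conversely, there is an exact design with $H=n$, $A=2$ and $d\le n2^{\mathrm{tw}}$.*

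Appendix D contains the proof. The flows are polynomials in $e^{\theta}$, and exact linearity forces all of them to be products of at most $3dn$ irreducible polynomials from one common list. This yields a large combinatorial rectangle. Rectangle bounds are standard for sum-product networks (Martens & Medabalimi, 2014), and their link to treewidth is known for decomposable circuits (Amarilli et al., 2020). The factorization step connects them to representation dimension.

Bounded-degree expanders have treewidth $\Omega(n)$. Below $\lambda_c$, with polynomial horizon and branching, their exact dimension is therefore $e^{\Omega(n)}$ while their approximate dimension is polynomial.

## 5 CONCLUSION

For independent sets, the structure of the task determines whether a compact linear representation exists. Treewidth governs exact representation, and the uniqueness threshold governs approximate representation in the worst case. To cover expanders in the uniqueness regime, a regret theory based on linear features must therefore tolerate misspecification.

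The lower bounds concern trajectory laws, log-linear forward policies and a backward policy shared across rewards. They do not cover general neural policies, reward-dependent backward policies, or error measured only on terminal objects. The reverse-KL floor shrinks with the horizon and logit range. Removing that dependence, and settling the case $\lambda=\lambda_c$, remain open.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI model. It has not been independently verified.

## REFERENCES

A. Amarilli, F. Capelli, M. Monet, and P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 2020.

Anonymous. When are GFlowNets scalable? A regret analysis of sample efficiency. Submitted to ICLR 2027, 2026.

B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 2019.

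A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

E. Bengio, M. Jain, M. Korablyov, D. Precup, and Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.

J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, and E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *Journal of Computer and System Sciences*, 2016. arXiv:1311.4451.

A. El Alaoui, A. Montanari, and M. Sellke. Sampling from mean-field Gibbs measures via diffusion processes. arXiv:2310.08912, 2023.

D. J. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.

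A. Galanis, D. Štefankovič, and E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combinatorics, Probability and Computing*, 2016.

D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks: A spin-glass perspective. arXiv:2308.14085, 2023.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

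E. Mossel, D. Weitz, and N. Wormald. On the hardness of sampling independent sets beyond the tree threshold. *Probability Theory and Related Fields*, 2009.

V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 2017.

M. Pedramfar and S. Ravanbakhsh. The tilted sampling problem: Optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908, 2026.

H. Peters and G. Regts. On a conjecture of Sokal concerning roots of the independence polynomial. *Michigan Mathematical Journal*, 2019. arXiv:1701.08049.

A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Annals of Probability*, 2014.

D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

L. Zhou, N. Shutty, M. Sellke, and S. P. Jordan. Gibbs sampling in the shattered phase by decoded quantum interferometry. arXiv:2609.40345, 2026.

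## A SHATTERING LOWER BOUND

Throughout this appendix $\kappa$ is large, $t=e^{-\kappa^5}$, $\zeta=e^{-\kappa^2}$ and $\mathcal X_0=\bigcup_iC_i$. We write $\mathrm{negl}$ for a quantity bounded by a function of $\kappa$ alone that is $O(e^{-C\kappa})$ for every constant $C$. Multiplication by fixed powers of $\kappa,H,A,G$ preserves this property.

Extend (2) to all $g\in\mathbb R^m$, and fix a measurable map $w:\mathbb R^m\to\mathcal W_G$. The *logit functions* $g\mapsto\phi(s,s')^\top w(g)$ are bounded by $G$ and span a space of dimension at most $d$.

### A.1 Gaussian estimates

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Function norms and integrals refer to $\gamma$. Write $f^{(j)}$ for the component of $f$ of Hermite degree $j$, and put $f^{>}=\sum_{j>\kappa^4}f^{(j)}$. We use two standard facts (Janson, 1997):
$$\langle e_x^{(j)},e_y^{(j)}\rangle=\frac{r^{2j}\langle u(x),u(y)\rangle^j}{j!},\qquad\|f^{(j)}\|_p\le p^{j/2}\|f^{(j)}\|_2\quad(p\ge2).\tag{3}$$

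Let $\mathcal V\subset L^2(\gamma)$ be spanned by the polynomials of degree at most $2\kappa^2$ and their products with logit functions. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Then
$$\dim\mathcal V\le(d+1)(m+1)^{2\kappa^2}\le e^{3\kappa^3}.$$

For a nonnegative measure $\alpha$ on $\mathcal X_0$, let $|\alpha|$ be its mass and $\|\alpha\|_{\rm cl}=\max_i\alpha(C_i)$. Define
$$L[\alpha]=\sum_x\alpha(x)e_x,\qquad M[\alpha]=\sum_{j\le\kappa}L[\alpha]^{(j)},\qquad\Phi(\alpha)=\frac{\|M[\alpha]-|\alpha|\|_2^2}{|\alpha|},$$
with $\Phi(0)=0$.

**Lemma A.1** (Hermite bounds).

*(a) $\Phi$ is subadditive, and $\Phi(\alpha)\le2r^2\eta|\alpha|+2r^{2\kappa}\|\alpha\|_{\rm cl}$.*

*(b) If $|\alpha|=1$ and $\|\alpha\|_{\rm cl}\le t/\zeta$, then*
$$\|M[\alpha]-1\|_{\kappa^7}\le\kappa^{-2},\qquad\|L[\alpha]-M[\alpha]-L[\alpha]^>\|_2=\mathrm{negl},\qquad\|L[\alpha]\|_2\le e^{r^2/2}.$$

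*(c) $\sum_{x\in\mathcal X_0}\mu(x)\|\Pi e_x^>\|_2=\mathrm{negl}$.*

*Proof.* In (3), separate pairs in different clusters from pairs in the same cluster. This gives
$$\|L[\alpha]^{(j)}\|_2^2\le\frac{r^{2j}}{j!}\big(\eta^j|\alpha|^2+|\alpha|\,\|\alpha\|_{\rm cl}\big).\tag{4}$$
Summing over $1\le j\le\kappa$ proves the bound in (a). Subadditivity follows from Cauchy–Schwarz.

For (b), note that $\kappa^7r^2\eta=\kappa^{-5}$. By (3) and (4),
$$\|M[\alpha]-1\|_{\kappa^7}\le\sum_{j=1}^\kappa\Big(\kappa^{-5j/2}+\kappa^{13j/2}\sqrt{t/\zeta}\Big)\le\kappa^{-2}.$$
The degrees $\kappa<j\le\kappa^4$ have total squared norm at most $2\kappa^{-12\kappa}+2r^{2\kappa^4}t/\zeta$, which is negligible. The last bound holds because $\|e_x\|_2\le e^{r^2/2}$.

For (c), let $S=\sum_{x\in\mathcal X_0}\mu(x)\,e_x^>\otimes e_x^>$. Its nonzero eigenvalues are those of the matrix $(\langle e_x^>,e_y^>\rangle\mu(y))_{x,y}$. Each absolute row sum is at most $2\kappa^{-12\kappa^4}+e^{-2r^2}e^{r^2}\le e^{-\kappa^4}$. Hence
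$$\sum_{x\in\mathcal X_0}\mu(x)\|\Pi e_x^>\|_2^2=\operatorname{tr}(\Pi S)\le e^{3\kappa^3-\kappa^4},$$
and Cauchy–Schwarz finishes the proof. □

### A.2 The log-loss of one decision

**Lemma A.2** (One decision). *Let $a$ range over at most $A$ indices. Let $\alpha_a$ be probability measures on $\mathcal X_0$ with $\|\alpha_a\|_{\rm cl}\le t/\zeta$. Let the weights $\omega_a\ge\zeta$ sum to one, and let $\ell_a$ be logit functions. Put $L_a=L[\alpha_a]$, $M_a=M[\alpha_a]$, $M=\sum_a\omega_aM_a$ and $\Lambda=\log\sum_ae^{\ell_a}$. Then*
$$\sum_a\omega_a\!\int\! L_a(\Lambda-\ell_a)\ \ge\ \sum_a\omega_a\Big(\log\frac1{\omega_a}-3\|M_a-M\|_2^2-e^{2\kappa}\|\Pi L_a^>\|_2\Big)-\mathrm{negl}.$$

*Proof.* We bound $\Lambda$ from below by an element of $\mathcal V$. Define
$$Q=\sum_{j<\kappa}(1-M)^j,\qquad\xi_a=(M_a-M)Q,\qquad f_a=\ell_a-\log\omega_a,$$
$$\Psi=\sum_a\omega_a\big[(1+\xi_a)f_a-\xi_a^2\big].$$
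Then $\sum_a\omega_a\xi_a=0$ and $\deg\xi_a\le\kappa^2$, so $\Psi$ and $f_a$ belong to $\mathcal V$.

Lemma A.1(b) gives $\|(1-M)^j\|_{16}\le\kappa^{-2j}$ for $j\le\kappa$. Thus $\|Q\|_{16}\le2$ and $\|\xi_a\|_8\le1$. Since $|f_a|\le G+\kappa^2$ and $|\Lambda|\le G+\kappa$, both $\|\Psi-f_a\|_2$ and $\|\Psi-\Lambda\|_4$ are at most $e^{2\kappa}$.

Let $\mathcal E$ be the event that $|M_a-1|\le1/4$ for all $a$. Markov's inequality gives $\gamma(\mathcal E^c)\le A(4\kappa^{-2})^{\kappa^7}\le e^{-\kappa^7}$. On $\mathcal E$ we have $|Q|\le4/3$ and $|\xi_a|\le2/3$, so $\rho_a=\omega_a(1+\xi_a)$ is a probability vector. The Gibbs variational principle and $D_{\mathrm{KL}}\le\chi^2$ give
$$\Lambda\ge\sum_a\rho_af_a-D_{\mathrm{KL}}(\rho\|\omega)\ge\Psi\qquad\text{on }\mathcal E.$$
By Hölder's inequality, $\int_{\mathcal E^c}L_a|\Lambda-\Psi|\le e^{r^2/2}e^{-\kappa^7/4}e^{2\kappa}=\mathrm{negl}$. Since $\int L_a=1$, the left side of the lemma is at least
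$$\sum_a\omega_a\log\frac1{\omega_a}+\sum_a\omega_a\int L_a(\Psi-f_a)-\mathrm{negl}.$$

Because $\Psi-f_a\in\mathcal V$, Lemma A.1(b) shows that replacing $L_a$ by $M_a$ changes its integral by at most $e^{2\kappa}\|\Pi L_a^>\|_2+\mathrm{negl}$. The identity $MQ=1-(1-M)^\kappa$ then gives
$$\sum_a\omega_a\int M_a(\Psi-f_a)=-\sum_a\omega_a\int\Big[(M_a-M)(1-M)^\kappa f_a+M\xi_a^2\Big].$$
The first term is negligible, since $\|(1-M)^\kappa\|_2\le\kappa^{-2\kappa}$. On $\mathcal E$ we have $M\xi_a^2\le3(M_a-M)^2$. Finally, $\int_{\mathcal E^c}|M|\xi_a^2\le\|M\|_4\|\xi_a\|_8^2\,\gamma(\mathcal E^c)^{1/2}=\mathrm{negl}$. □

### A.3 The steps before the cluster is located

Draw $X\sim\mu$. Given $X$, independently draw $g\sim N(ru(X),I_m)$ and a backward trajectory $\tau$ from $X$. The conditional density of $g$ with respect to $\gamma$ is $e_X$. By Bayes' rule, the law of $\tau$ given $g$ is $P_g^\star$.

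Let $Y$ be the index of the cluster containing $X$, with $Y=0$ if $X\notin\mathcal X_0$. Let $v_h$ be the length-$h$ prefix of $\tau$ and $a_h$ its next step. For a prefix $v$, let $\bar P(v)$ be the probability that $\tau$ extends $v$, and let $\nu_v$ be the law of $Y$ given this event. Define
$$T=\min\{h:\ Y=0\ \text{ or }\ \nu_{v_h}(Y)\ge t\}.$$
A complete trajectory determines $Y$, so $T\le H$.

**Lemma A.3** (Early steps).
$$\mathbb E\sum_{h<T}\log\frac1{\pi_{w(g)}(s_{h+1}\mid s_h)}\ \ge\ \mathbb E\log\frac1{\bar P(v_T)}-2 .$$

*Proof.* For a prefix $v$ of length $h$ and a next step $a$, define measures on $\mathcal X_0$ by
$$\begin{aligned}\alpha_v(x)&=\Pr(X=x,\ v_h=v,\ T>h),\\ \alpha_{v,a}(x)&=\Pr(X=x,\ v_{h+1}=va,\ T>h),\\ \beta_{v,a}(x)&=\Pr(X=x,\ v_{h+1}=va,\ T=h+1).\end{aligned}$$
Each gives mass at most $t\bar P(v)$ to every cluster. They satisfy
$$\alpha_v=\sum_a\alpha_{v,a},\qquad\alpha_{v,a}=\alpha_{va}+\beta_{v,a},$$
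and $\alpha_v=0$ for complete $v$. Write $p_v=|\alpha_v|$ and $p_{v,a}=|\alpha_{v,a}|$. Sums over $v$ run over incomplete prefixes, so $\sum_v\bar P(v)=H$. The left side of the lemma is $\sum_v\mathcal L_v$, where
$$\mathcal L_v=\sum_a\int L[\alpha_{v,a}]\log\frac1{\pi_{w(g)}(a\mid v)}.$$

*One prefix.* Let $J=\{a:p_{v,a}\ge\zeta\bar P(v)\}$ and $p'=\sum_{a\in J}p_{v,a}$. Deleting the actions outside $J$, both from the sum and from the softmax denominator, can only decrease $\mathcal L_v$. If $J$ is nonempty, apply Lemma A.2 to the measures $\alpha_{v,a}/p_{v,a}$ with weights $p_{v,a}/p'$, and multiply by $p'$. By subadditivity, the variance term satisfies
$$\sum_{a\in J}p_{v,a}\|M_a-M\|_2^2=\sum_{a\in J}\Phi(\alpha_{v,a})-\Phi\Big(\sum_{a\in J}\alpha_{v,a}\Big)\le D_v,$$
where $D_v=\sum_a\Phi(\alpha_{v,a})-\Phi(\alpha_v)\ge0$. Restoring the deleted actions increases the entropy term by
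$$p'\log\frac{p_v}{p'}+\sum_{a\notin J}p_{v,a}\log\frac{p_v}{p_{v,a}}\le2A\sqrt\zeta\,\bar P(v).$$
Here we used $\log y\le y-1$ and $\log y\le\sqrt y$. Therefore
$$\mathcal L_v\ge\sum_ap_{v,a}\log\frac{p_v}{p_{v,a}}-3D_v-e^{2\kappa}\sum_x\alpha_v(x)\|\Pi e_x^>\|_2-\bar P(v)\,\mathrm{negl}.\tag{5}$$
If $J$ is empty, (5) holds because $\mathcal L_v\ge0$.

*Summing over prefixes.* We have $\sum_v\alpha_v(x)\le H\mu(x)$. By Lemma A.1(c), the last two terms of (5) have negligible sum. Since $\Phi(\alpha_{v,a})\le\Phi(\alpha_{va})+\Phi(\beta_{v,a})$, the terms $D_v$ telescope:
$$\sum_vD_v\le\sum_{v,a}\Phi(\beta_{v,a})\le2r^2\eta+2r^{2\kappa}tAH=o(1).$$
Thus
$$\sum_v\mathcal L_v\ge\mathbb E\sum_{h<T}\log\frac{p_{v_h}}{p_{v_h,a_h}}-1.\tag{6}$$

*Removing the effect of stopping.* On $\{T\ge1\}$, the sum in (6) equals
$$\log\frac1{p_{v_{T-1},a_{T-1}}}-\log\frac1{p_{v_0}}-\sum_{h=1}^{T-1}\log\frac{p_{v_{h-1},a_{h-1}}}{p_{v_h}}.$$
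The first term is at least $\log(1/\bar P(v_T))$. The two subtracted terms have total expectation
$$p_{v_0}\log\frac1{p_{v_0}}+\sum_{v,a}p_{va}\log\frac{p_{v,a}}{p_{va}}\le(1-p_{v_0})+\sum_{v,a}|\beta_{v,a}|=1.$$
On $\{T=0\}$, both the sum and $\log(1/\bar P(v_T))$ vanish. Substituting into (6) proves the lemma. □

### A.4 Information about the cluster

**Lemma A.4.** $I(g;Y)\ge q^2r^2/128-1$.

*Proof.* Choose a representative $u_i\in u(C_i)$ for each cluster. Consider the event $\mathcal B=\{Y\ne0,\ \langle g,u_Y\rangle\ge qr/2\}$. Under the joint law, its probability is at least $\frac13(1-e^{-q^2r^2/8})\ge\frac14$.

Suppose that a vector in the unit ball has inner product at least $q/4$ with $k$ representatives. Summing these representatives gives $k^2q^2/16\le k+k^2\eta$, so $k\le32/q^2$. Under the product of the laws of $g$ and $Y$, the probability of $\mathcal B$ is therefore at most
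$$32q^{-2}e^{-2r^2}+e^{-q^2r^2/32}\le2e^{-q^2r^2/32}.$$
Data processing gives $I(g;Y)\ge\frac14(q^2r^2/32-\log2)-\log2$. □

### A.5 Proof of Theorem 3.2

Given $(g,Y,v_T)$, the product $\prod_{h\ge T}\pi_{w(g)}(s_{h+1}\mid s_h)$ is a distribution on continuations of $v_T$. Its expected log-loss is therefore at least $\mathcal H(\tau\mid g,Y,v_T)$. The pair $(Y,v_T)$ is a function of $\tau$, so
$$\mathcal H(\tau\mid g)=\mathcal H(Y,v_T\mid g)+\mathcal H(\tau\mid g,Y,v_T).$$
With Lemma A.3, this gives
$$\begin{aligned}\mathbb E\,D_{\mathrm{KL}}(P_g^\star\|P_{w(g)})&=\mathbb E\log\frac1{P_{w(g)}(\tau)}-\mathcal H(\tau\mid g)\\&\ge\mathbb E\log\frac1{\bar P(v_T)}-\mathcal H(Y,v_T)+I(g;Y)-2.\end{aligned}$$

Whether the process stops at $v$ is determined by $Y$ and $v$. Each attainable value $(i,v)$ of $(Y,v_T)$ thus has probability $\bar P(v)\nu_v(i)$. For $i\ne0$ we have $\nu_v(i)\ge t$. The value $i=0$ occurs only at the root and contributes at most $1/e$ to the entropy. Hence
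$$\mathcal H(Y,v_T)\le\mathbb E\log\frac1{\bar P(v_T)}+\kappa^5+1.$$
By Lemma A.4 and $r^2=\kappa^6$, every measurable $w(\cdot)$ satisfies
$$\mathbb E\,D_{\mathrm{KL}}(P_g^\star\|P_{w(g)})\ge\frac{q^2r^2}{128}-\kappa^5-4\ge\frac{q^2r^2}{150}.\tag{7}$$

Suppose that every $g$ in the cube $\|g\|_\infty\le2r$ has some $w\in\mathcal W_G$ with forward KL below $q^2r^2/200$. The KL is continuous in $g$, so compactness gives a measurable choice $w(g)$ with finitely many values. Set $w(g)=0$ outside the cube. There the KL is at most $H\log A$, and this region has probability at most $2me^{-r^2/2}$. The resulting map contradicts (7), which proves the forward bound.

For the reverse bound, if $P/P'\le V$ pointwise, then
$$D_{\mathrm{KL}}(P\|P')\le(2+\log V)\sum(\sqrt P-\sqrt{P'})^2\le(2+\log V)\,D_{\mathrm{KL}}(P'\|P)$$
(Birgé & Massart, 1998, Lemma 5). For $w\in\mathcal W_G$ we have $P_w(\tau)\ge(e^{-2G}/A)^H$. We may therefore take $2+\log V\le4H(G+\log A)$. □

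## B SHATTERING ABOVE THE UNIQUENESS THRESHOLD

### B.1 Phase gadgets

We use the gadget of Sly (2010), which is available throughout the non-uniqueness region (Galanis et al., 2016). The balanced form below is the hard-core case of Cai et al. (2016). See Definitions 6–7 and Lemmas 8–9 of their arXiv version, as applied in their Corollary 3.

**Lemma B.1** (Balanced gadget). *Let $\Delta\ge3$, and let $\lambda>\lambda_c$ be rational. There are $0<q_-<q_+<1$ such that the following holds for every integer $b'$ and every $\varepsilon>0$. There is a graph of size $\mathrm{poly}(b',1/\varepsilon)$ and maximum degree at most $\Delta$, with disjoint sets $T^+,T^-$ of $b'$ terminals, each of degree at most $\Delta-1$. Every independent set is assigned a phase $y\in\{\pm1\}$, and under the hard-core law:*

1. *each phase has probability at least $(1-\varepsilon)/2$;*
2. *given phase $y$, the law of the terminals is pointwise within a factor $1\pm\varepsilon$ of the product law with occupation probabilities $q_+$ on $T^y$ and $q_-$ on $T^{-y}$.*

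### B.2 Proof of Theorem 3.3

After halving $\delta$ and perturbing $\lambda$, we may assume that $\lambda$ is rational. We join gadgets so that their phases form a random word of a code.

**The code.** Put $D=3r^2$ and $m=8(D+1)/\eta^2$. Choose $m$ uniformly random linear forms on $\mathbb F_2^D$, and write their values on a message $z$ as $\mathbf c(z)\in\{\pm1\}^m$. By Hoeffding's inequality, the bound
$$|\langle\mathbf c(z),\mathbf c(z')\rangle|\le\eta m/2\qquad\text{for all }z\ne z'\tag{8}$$
fails with probability at most $2^{D+1}e^{-m\eta^2/8}<1$. Fix forms satisfying (8), and compute them by a circuit with $O(mD)$ XOR gates.

Introduce a spin for each wire, an auxiliary spin for each gate, and a reference spin $y_0$. Let $N$ be the number of spins. For a gate with inputs $i,j$, output $k$ and auxiliary spin $l$, form
$$(y_i+y_j-y_k-2y_l-y_0)^2 .$$
Let $E(y)$ be the sum of these terms. When $y_0=1$ and spin $+1$ encodes bit $1$, a term vanishes exactly when $k$ holds the XOR and $l$ holds the AND of the inputs. Also $E(-y)=E(y)$. Thus $E$ has $2^{D+1}$ zeros, and those with $y_0=1$ correspond bijectively to messages. Elsewhere $E\ge1$. We can write $E(y)=\text{const}+\sum_{i<j}J_{ij}y_iy_j$ with integers $J_{ij}$ of size $\mathrm{poly}(\kappa)$.

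**The graph.** Take one gadget per spin, with $\varepsilon=1/(\kappa N)$. A *straight link* between gadgets $i$ and $j$ consists of one $T^+$–$T^+$ edge and one $T^-$–$T^-$ edge. Under the product laws of Lemma B.1, neither edge is doubly occupied with probability
$$(1-q_+^2)(1-q_-^2)\ \text{ if }y_i=y_j,\qquad(1-q_+q_-)^2\ \text{ otherwise}.$$
The second value exceeds the first by $(q_+-q_-)^2$. The probability is therefore proportional to $e^{-\chi y_iy_j}$ for a constant $\chi>0$. A *crossed link* uses a $T^+$–$T^-$ edge and a $T^-$–$T^+$ edge, and gives $e^{\chi y_iy_j}$.

Let $k_0=\lceil(N+2r^2)/\chi\rceil$. Join gadgets $i$ and $j$ by $k_0|J_{ij}|$ links, straight if $J_{ij}>0$ and crossed otherwise. For each code coordinate $j\le m$, let $i(j)$ be its output wire. In gadget $i(j)$, reserve $b=200r^2/\eta^2$ unlinked *probe* terminals on each side. Use every terminal at most once. The resulting graph has $\mathrm{poly}(\kappa)$ vertices and maximum degree at most $\Delta$.

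Its hard-core law $P_\lambda$ is the law of independent gadgets, conditioned on no added edge being doubly occupied. By Lemma B.1, the joint law of phases and probes is pointwise within a factor $(\frac{1+\varepsilon}{1-\varepsilon})^{2N}=1+o(1)$ of the following ideal law. The phases have probability proportional to $e^{-\chi k_0E(y)}$. Given the phases, the probes are independent with occupation probabilities $q_\pm$. Under the ideal law,
$$\Pr(E\ne0)\le2^Ne^{-\chi k_0}\le e^{-2r^2}.$$

**The clusters.** Let $N_j^\pm(x)$ count the occupied probes of coordinate $j$ on each side. Define
$$u_j(x)=\frac{N_j^+(x)-N_j^-(x)}{b\sqrt m},\qquad\sigma=q_+-q_-,$$
so that $\|u(x)\|_2\le1$. Call $x$ *typical* if $E(y)=0$ and $|\sqrt m\,u_j(x)-\sigma y_{i(j)}|\le\eta/10$ for all $j$. Under the ideal law and given any phases, the second condition fails with probability at most $2me^{-b\eta^2/100}=2me^{-2r^2}$. Atypical sets thus have $P_\lambda$-probability at most $e^{-r^2}$.

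Let $C_z$ be the set of typical $x$ with $y_0=1$ and message $z$. For $x\in C_z$ and $x'\in C_{z'}$,
$$\big|\langle u(x),u(x')\rangle-\sigma^2\langle\mathbf c(z),\mathbf c(z')\rangle/m\big|\le\eta/5 .$$
With (8), this gives conditions 2 and 3 of Definition 3.1 for $q=\sigma^2/2$.

Set $\mu(x)\propto P_\lambda(x)e^{r^2\|u(x)\|_2^2/2}$. On typical sets the extra factor is $(1+o(1))e^{r^2\sigma^2/2}$, because $r^2\eta\to0$. Atypical sets contribute at most $e^{-r^2/2}$ to the normalizer. Hence $\mu(C_z)=(1+o(1))2^{-D-1}$ uniformly in $z$, which gives condition 1.

**Conclusion.** The reward (2) is proportional to $P_\lambda(x)e^{r\langle g,u(x)\rangle}$. Up to a constant factor, this is $R_\theta$ with $\theta_v=\pm rg_j/(b\sqrt m)$ on the probes of coordinate $j$ and $\theta_v=0$ elsewhere. For $\|g\|_\infty\le2r$ we have $\|\theta\|_\infty\le2r^2/b<\delta$.

Given $n$, take $\kappa=\lceil n^c\rceil$, with $c$ small enough that the graph has at most $n$ vertices. Pad it with isolated vertices, which do not affect shattering. Theorem 3.2 applies, and $q^2\kappa^6/800\ge n^c$ for large $n$. □

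## C PROOF OF THEOREM 4.1

Use the tree that decides the vertices in a fixed order. For a vertex set $U$, let $Z_U$ be the independence polynomial of $\Gamma[U]$ at the fugacities $(\lambda_v)$. At a given state, let $U$ be the set of undecided vertices with no occupied neighbor. If the next vertex $v$ is outside $U$, the state has one child. Otherwise the target log-odds of occupying $v$ are
$$\log\lambda_v+\log Z_{U\setminus N[v]}-\log Z_{U\setminus\{v\}},\tag{9}$$
where $N[v]$ is the closed neighborhood of $v$.

Peters & Regts (2019, Theorem 4.2) prove the following. For every $\bar\lambda<\lambda_c$, the interval $[0,\bar\lambda]$ has a complex neighborhood such that no graph of maximum degree at most $\Delta$ has a vanishing independence polynomial when all fugacities lie in it. Hence $p_U(z)=Z_U((z\lambda_v)_v)$ has no zero in a neighborhood of $[0,1]$ that depends only on $\Delta$ and $\lambda e^\delta$.

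By Barvinok (2016, Lemma 2.2.3), there are $\varrho>1$ and a real polynomial $\psi$, with $\psi(0)=0$ and $\psi(1)=1$, that maps the disk $|z|\le\varrho$ into this neighborhood. The polynomial $p_U\circ\psi$ has at most $n\deg\psi$ roots, all of modulus greater than $\varrho$. Let $T_k(U)$ be the order-$k$ Taylor polynomial of $\log(p_U\circ\psi)$ at $0$, evaluated at $1$. Summing the tails over the roots gives
$$|T_k(U)-\log Z_U|\le\frac{n\deg\psi}{\varrho-1}\,\varrho^{-k}\le\frac{\varepsilon}{2n}$$
for some $k=O(\log(n/\varepsilon))$.

Since $\psi(0)=0$, the quantity $T_k(U)$ is a polynomial of degree at most $k$ in the fugacities, without constant term. Passing to a subset of $U$ sets the other fugacities to zero. Grouping monomials by their variable sets gives
$$T_k(U)=\sum_{S\subseteq U,\ 1\le|S|\le k}w_S(\theta),$$
where $w_S$ does not depend on $U$. The function $T_k$ is additive over connected components, so $w_S=0$ unless $S$ is connected. There are at most $n\Delta^{2k}$ connected sets of size at most $k$.

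For an edge that occupies $v$, use as features the indicator vector of $v$ and the numbers
$$\mathbf 1[S\subseteq U\setminus N[v]]-\mathbf 1[S\subseteq U\setminus\{v\}],$$
with $S$ ranging over these connected sets. Give all other edges zero features. Then $d\le(n/\varepsilon)^C$.

The weights $\log\lambda_v$ and $w_S(\theta)$ reproduce (9) within $\varepsilon/n$. The log-sigmoid is $1$-Lipschitz, so the error along a trajectory is at most $\varepsilon$. Finally, (9) lies between $\log\lambda_v-\Delta\log(1+\lambda_c)$ and $\log\lambda_v$. The logit range is therefore bounded by a constant. □

## D EXACT REPRESENTATION

In Sections D.1 and D.2, $\mathcal X\subseteq\{0,1\}^n$ is arbitrary, and $R_\theta(x)=R_0(x)e^{\langle\theta,x\rangle}$ for $\theta$ in a neighborhood of $0$. Fix an exact design.

### D.1 A common list of factors

In the variables $z_i=e^{\theta_i}$, the flow of a state $s$ is the polynomial
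$$F_s(z)=\sum_xR_0(x)\,b_s(x)\,z^x,$$
where $b_s(x)$ is the probability that the backward trajectory from $x$ visits $s$. It is nonzero and multilinear, with nonnegative coefficients. Its irreducible factors over $\mathbb R$ therefore use disjoint sets of variables, and each has coefficients of one sign. Normalize every factor so that its coefficients form a probability distribution.

**Lemma D.1** (Few factors). *The flows of all states together have at most $3dn$ distinct irreducible factors.*

*Proof.* The logarithms of distinct normalized irreducibles are linearly independent modulo constants. To see this, suppose that $\sum_jc_j\log f_j$ is constant on an open set. Differentiate in a variable of $f_1$ and clear denominators. Then $f_1$ divides $c_1(\partial f_1)\prod_{j\ne1}f_j$, which forces $c_1=0$.

By (1) and exactness, the functions $\log F_{s'}-\log F_{s''}$, over pairs with a common parent, span a space of dimension at most $d$ modulo constants. Choose at most $d$ pairs that span it. Their flows have at most $2dn$ factors.

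Let $f$ be any other factor of the flow of a non-root state $s'$, and let $s$ be a parent of $s'$. By linear independence, $f$ divides the flow of every child of $s$. By (1), it divides $F_s$. Repeating this argument shows that $f$ divides $F_{s_0}$, which has at most $n$ factors. □

### D.2 A large rectangle

Fix $B\subseteq\{1,\dots,n\}$ with $|B|>4$. A bipartition of the coordinates is *balanced* if each side contains at least $|B|/4$ elements of $B$. A *rectangle* is a subset of $\mathcal X$ that is a Cartesian product across a balanced bipartition.

**Lemma D.2** (Rectangle bound). *Some rectangle has probability at least $1/(12dnHA)$ under the terminal law of $P_0^\star$.*

*Proof.* The *weight* of a factor is the fraction of $B$ among its variables. Call a factor *small* if its weight is below $1/4$. The support of $F_s$ is the product of the supports of its factors, with absent variables treated as singleton blocks fixed to zero. If the root has only small factors, grouping blocks greedily shows that $\mathcal X$ itself is a rectangle. Assume from now on that this is not the case.

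For a factor $f$, let $\mathrm{ext}(f)$ be the set of assignments $y$ to the other variables such that $\operatorname{supp}f\times\{y\}\subseteq\mathcal X$. Run $\pi_0^\star$ from a state whose flow is divisible by $f$. The terminal object has law $f$ on the variables of $f$, and its other coordinates lie in $\mathrm{ext}(f)$.

Call $f$ *useful* if there is a rectangle that is reached with probability at least $1/(2HA)$ from every such state. Two kinds of factors are useful.

1. The weight of $f$ lies in $[1/4,3/4]$. Then $\operatorname{supp}f\times\mathrm{ext}(f)$ is a rectangle, and it is reached with probability one.
2. The weight of $f$ exceeds $3/4$, and some edge $s\to s'$ has $f\mid F_s$, $\pi_0^\star(s'\mid s)\ge1/(2HA)$ and only small factors in $F_{s'}$. Let $W$ be the projection of $\operatorname{supp}F_{s'}$ onto the variables of $f$. Then $W\subseteq\operatorname{supp}f$, and $W$ has $f$-probability at least $1/(2HA)$. It is a product of blocks of weight below $1/4$, and some union of these blocks has weight in $[1/4,1/2)$. Hence $W\times\mathrm{ext}(f)$ is the required rectangle.

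With probability at least $1/2$, every step of a trajectory from $P_0^\star$ has probability at least $1/(2HA)$. On such a trajectory, consider the last state with a factor that is not small. This state is not terminal, since terminal flows are monomials. Its factor is therefore of one of the two kinds above.

By Lemma D.1, some useful factor is met with probability at least $1/(6dn)$. The Markov property at the first meeting gives the claim. □

### D.3 Proof of Theorem 4.2

**Lower bound.** We may assume $\mathrm{tw}>4$. Let $k$ be the least integer such that every $B$ with $|B|>4$ has a balanced bipartition with at most $k$ crossing edges. We first show that $\mathrm{tw}\le5k+4$, by the standard separator recursion.

We claim that for $B\subseteq U$ with $|B|\le4k+5$, the graph $\Gamma[U]$ has a tree decomposition with bags of size at most $5k+5$, one of which contains $B$. This is immediate if $|U|\le5k+5$.

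Otherwise, enlarge $B$ within $U$ to size $4k+5$, and take a balanced bipartition with at most $k$ crossing edges. Let $S$ contain one endpoint of each crossing edge inside $U$. Each component $C$ of $\Gamma[U]-S$ lies on one side, so $|(C\cap B)\cup S|\le4k+3$. In particular, $C\cup S$ omits a vertex of $B$. Apply induction on $|U|$ to the inclusion $(C\cap B)\cup S\subseteq C\cup S$. Attaching the resulting decompositions to the bag $B\cup S$ proves the claim.

Now choose $B$ for which every balanced bipartition has at least $k$ crossing edges, and consider any rectangle. Each crossing edge has an endpoint that is unoccupied throughout the rectangle. Otherwise the product structure would give an independent set containing both endpoints. Thus at least $k/\Delta$ vertices are always unoccupied.

In any graph of maximum degree at most $\Delta$, a vertex is occupied with probability at least $p$. Conditioning a vertex to be unoccupied amounts to deleting it. The rectangle therefore has probability at most $(1-p)^{k/\Delta}\le e^{-pk/\Delta}$. Lemma D.2 gives
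$$12dnHA\ge e^{pk/\Delta}\ge\exp\Big(\frac{p\,(\mathrm{tw}-4)}{5\Delta}\Big).$$

**Upper bound.** Take a chordal supergraph of $\Gamma$ with cliques of size at most $\mathrm{tw}+1$. Decide the vertices in the reverse of a perfect elimination order. Summing out the later vertices shows that the conditional law of each vertex depends only on its earlier neighbors in the supergraph. There are at most $\mathrm{tw}$ of these. One indicator feature for each vertex and each assignment to these neighbors gives an exact design with $d\le n2^{\mathrm{tw}}$. □
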